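\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,cite,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\A}{\mathcal A}

\title{Soft GRAND under Channel Switching:\\ A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a channel switches at most $S_n$ times in a block of length $n$, where $S_n\log n=o(n)$, among a fixed finite set of memoryless channels for which uniform input is capacity achieving. Razeghi showed that soft Guessing Random Additive Noise Decoding (GRAND) then attains the smallest constituent capacity, with deterministic codes whose average error vanishes uniformly over the state paths. That proof needs an exponentially small error on every path. We prove the full theorem from two variance calculations, with no large-deviation estimate and no exact collision formula. The union bound over paths is applied only to the error in excess of the query-rank tail, so the tail itself may vanish arbitrarily slowly. The argument therefore also gives achievability under such switching among finitely many stationary ergodic additive noise sources.
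\end{abstract}

\section{Introduction}

Soft Guessing Random Additive Noise Decoding (GRAND) tests corrections of a received word in order of posterior probability, and its version with abandonment (GRANDAB) stops when a query budget is exhausted \cite{duffy2019grand,solomon2020soft}. If the channel can switch state inside a codeword, then one query order and one codebook must serve every admissible state path. A mixture over paths supplies the order. The codebook is the more delicate part, because the number of paths can grow faster than any polynomial in the blocklength.

Razeghi's switching theorem \cite[Theorem~2]{razeghi2026switch}, which we take as the main theorem of that paper, settles both questions. It allows $S_n$ switches, with $S_n\log n=o(n)$, among fixed memoryless channels $W_1,\ldots,W_K$ for which uniform input is capacity achieving. It bounds the rank of the true correction and identifies the capacity as $\min_kC(W_k)$. Other analyses of guessing decoders treat refined asymptotics with abandonment on a fixed memoryless channel \cite{tan2025guessing,li2026abandonment} and ordering under channel uncertainty \cite{razeghi2026uncertainty}.

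Coding for a family of channels goes back to Blackwell, Breiman, and Thomasian \cite{blackwell1959class}, who offset the size of the family by an exponentially small error. Merged decoding rules give random-coding universality for subexponential families \cite{feder1998universal,elkayam2026universal}. For a single channel, by contrast, a weak law of large numbers is enough \cite{shannon1957certain,lomnitz2012simpler}.

The proof in \cite{razeghi2026switch}, the only one of this theorem that we know, follows the exponential route. It adds up the ensemble errors of all paths, and so each error must be small compared with the reciprocal of their number. To arrange this, it bounds exponential moments of the posterior self-information, controls the cumulant-generating functions near zero, and derives a Chernoff bound that is uniform over paths.

We show that these steps can be dropped. Let $\cS$ be any finite family of block channels with $N$ input words, and let $G$ be the rank of the true correction under uniform input. For every query order and budget $\tau$, some codebook $C$ of size $M$ satisfies
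\begin{equation}
P_{{\rm e},s}(C)\le\Pp_s\{G>\tau\}+|\cS|\left(\frac1{\sqrt M}+\frac{M\tau}{N}\right)
\label{eq:intro}
\end{equation}
for all $s\in\cS$. The rank tail is not multiplied by $|\cS|$. The reason is that its value for a random codebook is an average over $M$ codewords and has variance at most $1/M$. The terms in parentheses are exponentially small by the choice of $M$ and $\tau$ alone. Chebyshev's inequality is thus all that the channel has to supply.

Concentration over the random codewords is a known device. It is used for arbitrarily varying and oblivious channels in \cite{csiszar1988avc,langberg2008oblivious}, and it is akin to Ahlswede's elimination technique \cite{ahlswede1978elimination}. Closest to our use is \cite[Lemma~8]{salehkalaibar2019covert}, where an exponential deviation bound for the error of a random code is combined with a union bound over keys and channel states. Our observation is that, under switching, the variance alone is enough and makes error exponents unnecessary.

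We first reprove the mismatch bound \cite[Theorem~1]{razeghi2026switch}, with the same constants. The only saving there is that the exact collision formula is not needed. We then prove \eqref{eq:intro} and the whole switching theorem. The mixture inequality, the path count, and the converse are already immediate in \cite{razeghi2026switch}, and we keep those arguments. Our error bound decays as $\mathcal O(1/n)$. The Chernoff argument gives exponential decay, which the theorem does not assert. Finally, we apply the same proof to stationary ergodic additive noise.

\section{Soft GRAND Model and Two Counting Bounds}
\label{sec:model}

Throughout, $(\A,\oplus)$ is an Abelian group of finite order $a\ge2$, logarithms have base $a$, and $N=a^n$. A block channel has density $w(y|x)$, $x\in\A^n$. Given a fixed reference decision $\hat x(y)\in\A^n$, the true correction for input $X$ and observation $Y$ is $E=X\ominus\hat x(Y)$. Its posterior under uniform input is
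\begin{equation}
p(e|y)=\frac{w(y|\hat x(y)\oplus e)}{\sum_{x\in\A^n}w(y|x)},
\label{eq:posterior}
\end{equation}
taken to be uniform where the denominator vanishes.

A query order lists the corrections by nonincreasing $Q(\cdot|y)$, with a fixed tie rule. Here $Q(\cdot|y)$ is a probability mass function that does not depend on the codebook. GRANDAB examines $\hat x(y)\oplus e$ for the first $\tau\ge1$ corrections and returns the first codeword found. Finding none counts as an error. Let $G$ be the position of $E$ in the list. At least $G$ corrections have mass $Q(E|Y)$ or more, which gives the familiar bound \cite{wyner1972upper}
\begin{equation}
\log G\le-\log Q(E|Y).
\label{eq:rank}
\end{equation}

For a codebook $C\subseteq\A^n$ of size $M$ and a uniform message, the error probability is
\begin{equation}
P_{\rm e}(C)=\frac1M\sum_{x\in C}\Pp\{G>\tau\mid X=x\}+F(C),
\label{eq:split}
\end{equation}
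where $F(C)$ is the probability that $G\le\tau$ and a wrong codeword is examined before $X$.

Let $\cC$ be a uniformly random $M$-subset of $\A^n$. The transmitted word $X$ is then uniform on $\A^n$. Given $(X,Y)$, each other word lies in $\cC$ with probability $(M-1)/(N-1)$, by symmetry. If $G\le\tau$, at most $\tau-1$ words are examined before $X$. Hence
\begin{equation}
\E F(\cC)\le\frac{(M-1)(\tau-1)}{N-1}\le\frac{M\tau}{N}.
\label{eq:collision}
\end{equation}

\section{Ensemble Reliability under Posterior Mismatch}

Consider blocks $b=1,\ldots,B_n$, each with its own channel and matched posterior $p_b$. Block $b$ uses a fresh random-subset codebook $\cC_b$, independent of the side information $H_{b-1}$, and orders its queries by $Q_b(\cdot|Y_b,H_{b-1})$. For a rate $R\ge0$ and a budget exponent $\gamma>0$, put
\begin{equation}
M_n=\lfloor a^{nR}\rfloor,\qquad\tau_n=\lfloor a^{n\gamma}\rfloor.
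\label{eq:sizes}
\end{equation}
Ranks are integers, so a rank exceeds $\tau_n$ exactly when its logarithm exceeds $n\gamma$. Set
\begin{align*}
J_b&=-\log p_b(E_b|Y_b),\\
\Delta_b^+&=\left[\log\frac{p_b(E_b|Y_b)}{Q_b(E_b|Y_b,H_{b-1})}\right]^+.
\end{align*}
Let $\bar P_n$ be the error probability averaged over blocks, codebooks, and side information.

\begin{theorem}[Mismatch Bound {\cite[Theorem~1]{razeghi2026switch}}]
\label{thm:mismatch}
Let $0<\gamma<1-R$, $h<\gamma$, and $0<\delta<\gamma-h$. With
\begin{align*}
A_n&=\frac1{B_n}\sum_{b=1}^{B_n}\Pp\{J_b>n(h+\delta)\},\\
D_n^+&=\frac1{nB_n}\sum_{b=1}^{B_n}\E\Delta_b^+,
\end{align*}
we have
\begin{equation}
\bar P_n\le A_n+\frac{D_n^+}{\gamma-h-\delta}+\frac{(M_n-1)(\tau_n-1)}{a^n-1}.
\label{eq:mismatch}
\end{equation}
In particular, $\bar P_n\to0$ if $A_n\to0$ and $D_n^+\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:rank}, the rank $G_b$ of $E_b$ obeys $\log G_b\le J_b+\Delta_b^+$. Therefore, pointwise,
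\[
\mathbf1\{G_b>\tau_n\}\le\mathbf1\{J_b>n(h+\delta)\}+\frac{\Delta_b^+}{n(\gamma-h-\delta)}.
\]
Take expectations, add \eqref{eq:collision} applied conditionally on $H_{b-1}$, and average over $b$. By \eqref{eq:split}, this gives \eqref{eq:mismatch}, whose last term is at most $a^{-n(1-R-\gamma)}$.
\end{proof}

\section{One Codebook for a Channel Family}

Let $\cS$ be a finite family of block channels with input set $\A^n$ and a common observation space. Fix one reference decision and one query order. A subscript $s$ indicates that channel $s\in\cS$ is in force, and $\Pp_s$ is the joint law under uniform input on $\A^n$.

\begin{lemma}[Simultaneous Codebook Selection]
\label{lem:select}
For all integers $1\le M\le N$ and $\tau\ge1$, there is a codebook $C$ of size $M$ that satisfies \eqref{eq:intro} for every $s\in\cS$.
\end{lemma}

\begin{proof}
Put $g_s(x)=\Pp_s\{G>\tau\mid X=x\}-\Pp_s\{G>\tau\}$, so that $|g_s|\le1$ and $\sum_xg_s(x)=0$. Writing $\bar g_s(C)$ for the average of $g_s$ over $C$, we can restate \eqref{eq:split} as
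\begin{equation}
P_{{\rm e},s}(C)-\Pp_s\{G>\tau\}=\bar g_s(C)+F_s(C).
\label{eq:excess}
\end{equation}
Draw the words $X^{(1)},\ldots,X^{(M)}$ of $\cC$ uniformly without replacement. For $i\ne j$,
\[
\E\,g_s(X^{(i)})g_s(X^{(j)})=-\frac{\sum_xg_s(x)^2}{N(N-1)}\le0,
\]
so $\E\,\bar g_s(\cC)^2\le1/M$. With \eqref{eq:collision}, this yields
\[
\E\sum_{s\in\cS}\bigl(|\bar g_s(\cC)|+F_s(\cC)\bigr)\le|\cS|\left(\frac1{\sqrt M}+\frac{M\tau}N\right).
\]
Choose $C$ for which the sum is at most its mean. The sum bounds \eqref{eq:excess} for every $s$.
\end{proof}

\section{Capacity under Within-Block Switching}

Fix $K\ge2$ memoryless channels $W_1,\ldots,W_K$ with input alphabet $\A$ and a common observation space, which need not be discrete. Assume that uniform input achieves the capacity of each. One reference decision is applied symbol by symbol, and $p_k$ is the single-symbol posterior \eqref{eq:posterior} of $W_k$. For one use of $W_k$ with uniform input, let
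\[
Z_k=-\log p_k(E|Y),\qquad h_k=\E Z_k=H(X|Y).
\]
Thus $C(W_k)=1-h_k$. Put $\bar h=\max_kh_k$.

For $0\le S_n\le n-1$, let $\cS_n$ be the set of paths $s\in\{1,\ldots,K\}^n$ with $s_i\ne s_{i-1}$ for at most $S_n$ indices $i\ge2$. Under path $s$, the $i$th symbol passes through $W_{s_i}$. The matched posterior and the mixture of \cite{razeghi2026switch} are
\begin{align*}
p_s(e|y)&=\prod_{i=1}^np_{s_i}(e_i|y_i),\\
Q^{\rm sw}(e|y)&=\frac1{|\cS_n|}\sum_{s\in\cS_n}p_s(e|y).
\end{align*}
Let $G$ be the rank under $Q^{\rm sw}$, and let $r_n=\log|\cS_n|$. Call a rate $R$ achievable if some deterministic codes, with $M_n$ messages and $\liminf_n n^{-1}\log M_n\ge R$, have average message error tending to zero uniformly over $s\in\cS_n$. Neither the encoder nor the decoder knows $s$.

\begin{theorem}[Switching Theorem {\cite[Theorem~2]{razeghi2026switch}}]
\label{thm:switch}
In the setting above, the following hold.

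(i) If $s\in\cS_n$ and $p_s(e|y)>0$, then
\begin{equation}
\log\frac{p_s(e|y)}{Q^{\rm sw}(e|y)}\le r_n.
\label{eq:dominate}
\end{equation}
Furthermore,
\begin{gather}
|\cS_n|=K\sum_{j=0}^{S_n}\binom{n-1}{j}(K-1)^j,
\label{eq:count}\\
r_n\le\log K+\log(S_n+1)+S_n\log[n(K-1)],
\label{eq:rn}
\end{gather}
so that $r_n=\mathcal O(1+S_n\log n)$.

(ii) If $S_n\log n=o(n)$, then for every $\epsilon>0$,
\begin{equation}
\max_{s\in\cS_n}\Pp_s\{\log G>n(\bar h+\epsilon)\}\longrightarrow0.
\label{eq:tail}
\end{equation}

(iii) If $S_n\log n=o(n)$, every rate below $1-\bar h=\min_kC(W_k)$ is achievable, and no rate above it is. For $0<R<1-\bar h$, one may decode by GRANDAB with order $Q^{\rm sw}$ and budget $\lfloor a^{n\gamma}\rfloor$, for any $\gamma\in(\bar h,1-R)$.
\end{theorem}

\begin{proof}
(i) Keeping only the term $s$ of the mixture gives \eqref{eq:dominate}. A path with exactly $j$ switches is specified by its first state, its $j$ switching times, and a different state at each of those times. This gives \eqref{eq:count}. Each of the $S_n+1$ terms of that sum is at most $[n(K-1)]^{S_n}$, which gives \eqref{eq:rn}.

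(ii) Since $u(\log u)^2\le4\exp(-2)/(\ln2)^2<2$ on $(0,1]$,
\[
\E Z_k^2=\E\sum_{e\in\A}p_k(e|Y)\bigl(\log p_k(e|Y)\bigr)^2\le2a.
\]
Under $\Pp_s$, the variable $J=-\log p_s(E|Y)$ is a sum of independent copies of $Z_{s_1},\ldots,Z_{s_n}$. Its mean is at most $n\bar h$ and its variance is at most $2an$. By \eqref{eq:rank} and \eqref{eq:dominate}, $\log G\le J+r_n$, and $r_n=o(n)$ by (i). Once $n\epsilon>r_n$, Chebyshev's inequality gives, for all $s\in\cS_n$,
\[
\Pp_s\{\log G>n(\bar h+\epsilon)\}\le\frac{2an}{(n\epsilon-r_n)^2}=\mathcal O(1/n).
\]

(iii) Rates $R\le0$ need only one message. Let $R>0$ and $\bar h<\gamma<1-R$. With the sizes \eqref{eq:sizes}, Lemma~\ref{lem:select} provides a codebook whose error on every path $s\in\cS_n$ is at most
\[
\Pp_s\{\log G>n\gamma\}+a^{r_n}\bigl(\sqrt2\,a^{-nR/2}+a^{-n(1-R-\gamma)}\bigr).
\]
The first term vanishes uniformly by (ii), and the second vanishes because $r_n=o(n)$.

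For the converse, take the constant path $(k,\ldots,k)\in\cS_n$. If a code with $M_n$ messages has error $P_{\rm e}$ on this path, then Fano's inequality and memorylessness give
\[
(1-P_{\rm e})\log M_n-\log2\le I(X;Y)\le nC(W_k).
\]
Hence no achievable rate exceeds any $C(W_k)$.
\end{proof}

\subsection{Stationary Ergodic Noise}

The achievability argument used only \eqref{eq:tail} and $r_n=o(n)$. It therefore applies when no rate of convergence is available, as the following extension illustrates. Theorems~\ref{thm:mismatch} and~\ref{thm:switch} do not depend on this subsection.

We use McMillan's theorem \cite{mcmillan1953basic}: if $U$ is a stationary ergodic process on a finite alphabet, with block probabilities $\mu$ and entropy rate $h$, then
\begin{equation}
\E\bigl|-\log\mu(U_1,\ldots,U_\ell)-\ell h\bigr|=o(\ell).
\label{eq:mcmillan}
\end{equation}

\begin{corollary}[Switching among Ergodic Noise Sources]
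Let $U^{(1)},\ldots,U^{(K)}$ be fixed stationary ergodic $\A$-valued processes with known laws, jointly independent of the input. Let $\bar h$ be the largest of their entropy rates. Under path $s$, let $Y_i=X_i\ominus U_i^{(s_i)}$. If $S_n\log n=o(n)$, then every rate $0<R<1-\bar h$ is achievable with GRANDAB.
\end{corollary}

\begin{proof}
Take $\hat x(y)=y$, so that $E_i=U_i^{(s_i)}$. Cut $s\in\cS_n$ into its maximal constant runs, of which there are at most $S_n+1$. Let $q_s(e)$ be the product, over the runs, of the block probability that the active source assigns to the corresponding piece of $e$. This is a probability mass function on $\A^n$. Order the queries by the average of the $q_s$ over $\cS_n$. By \eqref{eq:rank}, $\log G\le-\log q_s(E)+r_n$.

Given $\eta>0$, there is a constant $c$ such that the left side of \eqref{eq:mcmillan} is at most $\eta\ell+c$ for all $K$ sources and all $\ell\ge1$. By stationarity, this bound applies to each run. Summing over the runs gives
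\[
\E_s[\log G-n\bar h]^+\le\eta n+c(S_n+1)+r_n
\]
for every $s\in\cS_n$. Since $\eta$ is arbitrary, Markov's inequality yields \eqref{eq:tail}. Now apply Lemma~\ref{lem:select} as in the proof of Theorem~\ref{thm:switch}(iii).
\end{proof}

\section{Conclusion}

At positive rate, a random codebook has exponentially many words, so it reproduces the rank tail of every channel in a subexponential family at once. For fixed memoryless constituents with capacity-achieving uniform input and $S_n\log n=o(n)$, the rank and achievability claims of the switching theorem thus reduce to one variance bound over symbols and one over codewords. An exponential tail estimate is needed only if an exponential rate of decay is wanted.

\begin{thebibliography}{99}

\bibitem{duffy2019grand}
K.~R. Duffy, J.~Li, and M.~M\'edard, ``Capacity-achieving guessing random additive noise decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, pp. 4023--4040, 2019.

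\bibitem{solomon2020soft}
A.~Solomon, K.~R. Duffy, and M.~M\'edard, ``Soft maximum likelihood decoding using GRAND,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 2020.

\bibitem{razeghi2026switch}
B.~Razeghi, ``Soft GRAND under channel switching and drift,'' arXiv:2608.22685.

\bibitem{tan2025guessing}
V.~Y.~F. Tan and H.~Joudeh, ``Ensemble-tight second-order asymptotics and exponents for guessing-based decoding with abandonment,'' arXiv:2502.05959.

\bibitem{li2026abandonment}
Z.~Li and W.~Zhang, ``Finite-blocklength analysis of soft-information GRAND with abandonment,'' arXiv:2612.44571.

\bibitem{razeghi2026uncertainty}
B.~Razeghi, ``Soft GRAND under channel uncertainty: Minimax guesswork regret and random coding error exponents,'' arXiv:2609.29688.

\bibitem{blackwell1959class}
D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacity of a class of channels,'' \emph{Ann. Math. Statist.}, vol.~30, no.~4, pp. 1229--1241, 1959.

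\bibitem{feder1998universal}
M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, pp. 1726--1745, 1998.

\bibitem{elkayam2026universal}
N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887.

\bibitem{shannon1957certain}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol.~1, pp. 6--25, 1957.

\bibitem{lomnitz2012simpler}
Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389.

\bibitem{csiszar1988avc}
I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp. 181--193, 1988.

\bibitem{langberg2008oblivious}
M.~Langberg, ``Oblivious communication channels and their capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, pp. 424--429, 2008.

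\bibitem{ahlswede1978elimination}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~44, pp. 159--175, 1978.

\bibitem{salehkalaibar2019covert}
S.~Salehkalaibar, M.~H. Yassaee, and V.~Y.~F. Tan, ``Covert communication over a compound channel,'' arXiv:1906.06675.

\bibitem{wyner1972upper}
A.~D. Wyner, ``An upper bound on the entropy series,'' \emph{Inf. Control}, vol.~20, no.~2, pp. 176--181, 1972.

\bibitem{mcmillan1953basic}
B.~McMillan, ``The basic theorems of information theory,'' \emph{Ann. Math. Statist.}, vol.~24, no.~2, pp. 196--219, 1953.

\end{thebibliography}

\end{document}
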